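\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\Sp{\mathbb S}
\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cI{\mathcal I}
\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cQ{\mathcal Q}\def\cR{\mathcal R}
\def\cT{\mathcal T}\def\cV{\mathcal V}\def\cX{\mathcal X}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{\textbf{Capacity of the CP Factor Model for Dynamic Tensors\\ with Random Loadings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

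\begin{abstract}
The CP factor model writes a tensor time series as noise plus $r$ fixed rank-one tensors, each driven by its own scalar factor. Its existing estimation theory needs $r$ to be at most the number $d=d_1\cdots d_K$ of observed series. We determine how far beyond $d$ the number of factors can go. We assume uniformly random loadings in $K\ge2$ modes of comparable dimension, and independent Gaussian factors whose unknown autocovariances are drawn from a known law of limited metric entropy. The noise is Gaussian and white with unknown covariance, the signal-to-noise ratio is bounded, and the sample size $T$ is polynomial. For $r$ between the orders $d\log^2d$ and $d^2$, one matrix equation built from the law of the dynamics decides whether the loadings can be estimated consistently on average over the factors. The necessary and the sufficient conditions agree up to a factor $1+\epsilon$ in $r$ and an arbitrarily small power of $d$ in $T$. Let $r_*\sim d^2/(2^K\sum_kd_k)$, and let $T_*$ be the effective sample size, growing polynomially. The largest estimable number of factors is an explicit multiple of $r_*$ for moving averages of fixed order. For AR(1) factors whose coefficient has a bounded density with compact support in $(-1,1)$, it is $(1+o(1))\,r_*\log T_*/(2U_*)$, where $U_*$ is the maximal Green potential of that density. For a family with polynomially decaying autocovariances, it is $r_*$ times a power of $T_*$. The results are information-theoretic, and the estimator does not run in polynomial time.
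\end{abstract}

\section{Introduction}

Traffic counts, trade flows and brain images are recorded as arrays that evolve in time. Factor models describe such data through latent processes and fixed loading patterns. They were developed first for vector time series \citep{lam2012} and later for tensors, with a Tucker structure \citep{chen2022} or a CP structure. In the CP factor model of \citet{han2024}, called TFM-cp, a $d_1\times\cdots\times d_K$ observation is
\begin{equation}\label{model}
\cX_t=w\sum_{i=1}^r f_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\cE_t,\qquad t=1,\ldots,T .
\end{equation}
The $a_{ik}$ are unit vectors, the factors $f_{it}$ are mutually uncorrelated, and $\cE_t$ is white noise. We use a common scale $w$ and let the variances of the factors differ.

In this paper we ask how many factors can be recovered from \eqref{model}. \citet{han2024} note that their initial estimator allows $r>\max_kd_k$, although their iterative estimator needs $r\le\min_kd_k$. They also point to a gap between the conditions for identifiability and those for statistical convergence. Other work on CP factor models treats correlated factors, rank-deficient loading matrices, inference and quasi-likelihood \citep{chang2023,chang2024,chenhanyu,chang2026,ye2026}. All of this theory keeps the $r$ rank-one tensors linearly independent, so that $r\le d=d_1\cdots d_K$.

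Linear independence is needed to recover the paths of the factors. It is not needed to recover the loadings, as is known in underdetermined source separation \citep{delathauwer2008}. A parameter count suggests that one autocovariance tensor can determine about
\[
r_*\sim \frac{d^2}{2^K(d_1+\cdots+d_K)}
\]
factors, which is $n^3/8$ for an $n\times n$ matrix series. For an exactly known tensor, algebraic geometry confirms this count \citep{blomenhofer2023}. A time series, however, has one such tensor at every lag. If the factors have different dynamics, each lag brings new equations, and counting may give no bound at all. The new equations are nearly dependent and are observed with error. The answer must therefore depend on the sample size and on the dynamics.

We find this answer under the following conditions, stated fully in Section~\ref{sec:theory}. The loadings are uniformly random, in modes of comparable dimension $n$. The factors are independent and Gaussian, with dynamics drawn from a known law of limited entropy. The noise is Gaussian, the signal-to-noise ratio is bounded, $T$ is polynomial in $n$, and $d\log^2n\le r\le nr_*$. Consistency refers to the error averaged over the factors. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that consistency is decided by a fixed-point equation, up to a factor $1+\epsilon$ in $r$ and a factor $n^{\epsilon}$ in the noise level. When $T_*=Tw^4/\{\sigma^4\sum_k(d_k-1)\}$ grows polynomially, where $\sigma^2$ bounds the noise covariance, the equation gives the following thresholds.
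\begin{center}
\begin{tabular}{ll}
Dynamics of the factors (see Section~\ref{sec:app}) & Largest estimable $r$\\ \hline
a fixed law of finite-dimensional autocovariances & $(\Delta+o(1))\,r_*$\\
AR(1), coefficient with a bounded density & $(1+o(1))\,r_*\log T_*/(2U_*)$\\
autocovariances $\pm a_0h^{-\alpha}$, with $T_*\le n^{2\alpha-1-\delta}$ & $r_*\,T_*^{1/(2\alpha-1)+o(1)}$
\end{tabular}
\end{center}
Here $\Delta$ is a ratio of dimension to probability, and $U_*$ is the maximum of a Green potential. Thus a longer series does not raise the threshold in the first case, raises it logarithmically in the second, and raises it polynomially in the third.

Our proofs compare \eqref{model} with its linearization. The main difficulty is that nearly dependent dynamics create polynomially large differences of scale, while a global statement is needed in both directions. We handle this through mutual information. B\'ezout's theorem shows that the model carries nearly as much information as its linearization. A submodularity argument then shows that two typical explanations of the same data have nearly the same tangent space, and we prove that this space determines the loadings.

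Section~\ref{sec:model} introduces the model and the equation. Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:app} applies them to three kinds of dynamics, and Section~\ref{sec:disc} concludes. The proofs are in the appendix.

\subsection{Notations and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm S}$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The order on symmetric matrices is $\preceq$. Put $a_i={\rm vec}(\otimes_ka_{ik})$, $n=\min_kd_k$, and
\[
p=\sum_{k=1}^K(d_k-1),\qquad N=\prod_{k=1}^K\Big\{\frac{d_k(d_k+1)}2-1\Big\},\qquad r_*=\frac Np,\qquad \beta=\frac r{r_*},\qquad M=rp .
\]
Limits are taken as $n\to\infty$. The positive constants $C$ and $c_0$ may change from line to line and do not depend on $n$.

\section{A CP factor model with more factors than series}\label{sec:model}

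Let $\gamma_i(h)=\Cov(f_{i,t-h},f_{it})$. As in random-coefficient autoregression \citep{robinson1978}, we regard $\gamma_1,\ldots,\gamma_r$ as an unobserved sample from a law $\mu$, which may depend on $n$. The \emph{profile} of factor $i$ is
\[
c_i=\big(\sqrt{1-h/T}\,\gamma_i(h)\big)_{1\le h<T}\in\R^{T-1}.
\]
Let $\widehat\Sigma_h=(T-h)^{-1}\sum_{t>h}{\rm vec}(\cX_{t-h}){\rm vec}(\cX_t)^\top$. Given the dynamics and the loadings, the statistic $F^{\rm raw}=(w^{-2}\sqrt{1-h/T}\,\widehat\Sigma_h)_{1\le h<T}$ has mean
\begin{equation}\label{F}
F=\sum_{i=1}^rc_i\otimes a_ia_i^\top .
\end{equation}
Define the noise level and the effective sample size by
\[
s_*=\frac{\sigma^2}{w^2}\sqrt{\frac pT},\qquad T_*=s_*^{-2}.
\]
Let $c$ be the profile of a draw from $\mu$. For $\beta,s>0$, consider the equation
\begin{equation}\label{fp}
W=s^2I+\beta\,\E\big[e(c)\,cc^\top\big],\qquad e(c)=\frac1{1+c^\top W^{-1}c},
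\end{equation}
for a positive definite matrix $W$. We call $u(\beta,s)=\E\,e(c)$ the \emph{unresolved fraction}.

\begin{proposition}\label{prop:fp}
Suppose that $c$ is bounded. Then \eqref{fp} has a unique solution, and $u$ is nondecreasing in $\beta$ and in $s$. The function $e(\cdot)$ attains
\[
\Psi(s)=\min_{e}\Big\{\E[e-\log e]+\beta^{-1}\log\det\big(I+\beta s^{-2}\E[e\,cc^\top]\big)\Big\},
\]
where the minimum is over functions of $c$ with bounded logarithm. For all $s,s'>0$,
\begin{equation}\label{tangent}
\Psi(s')\ge\Psi(s)+2\{1-u(\beta,s)\}\log(s/s').
\end{equation}
\end{proposition}

\begin{rmk}[\textbf{Interpretation}]
One may think of $e(c)$ as the error in the loading of a factor with profile $c$. These errors act as interference on the other factors, and $W$ is the covariance, across lags, of noise plus interference. Equations of this form describe \emph{linear} multiuser receivers with random signatures \citep{tse1999,hanly2001}. Our results say that the same equation governs the nonlinear problem \eqref{model}, where no point of linearization is given. Up to constants, $s_*$ is the first term of the ideal rate of \citet{han2024}.
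\end{rmk}

\section{Estimation procedures}\label{sec:est}

The loadings are defined up to signs and relabeling, so we use the loss
\[
\cL=\min_\pi\frac1r\sum_{i=1}^r\max_k\big\|\widehat a_{\pi(i)k}\widehat a_{\pi(i)k}^\top-a_{ik}a_{ik}^\top\big\|_{\rm S}^2 ,
\]
where $\pi$ ranges over permutations. The estimator uses $r,w,\sigma$ and $\mu$. It uses neither the individual $\gamma_i$ nor the noise covariance.

Partition the support of $\mu$ into finitely many cells, within each of which the profiles differ by at most $s_*$. Let $\bar c_i$ be the conditional mean of $c_i$ given its cell, and let $\cC$ be the set of these means. Write $\theta=(\bar c_i,a_{i1},\ldots,a_{iK})_{i\le r}$, and let $F(\theta)$ be \eqref{F} with $\bar c_i$ in place of $c_i$. The law of $\theta$ under Assumptions~\ref{a:factor} and~\ref{a:load} below is called the prior. Fix a minimal net of mesh $\min(s_*,1)/r$ in the product $\Sp$ of the unit spheres of $\R^{d_1},\ldots,\R^{d_K}$.

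\medskip\noindent\textbf{Step 1 (least squares).} Let $\cN$ be the set of tensors $F(\theta')$ with profiles in $\cC$, loadings in the net, and $\|\sum_ia_i'a_i'^\top\|_{\rm S}\le3r/d$. Let $\widehat F$ be an element of $\cN$ nearest to $F^{\rm raw}$.

\medskip\noindent\textbf{Step 2 (decoding).} Let $\cQ$ be the set of joint laws of a pair $(\theta,F')$ such that $\theta$ follows the prior, $F'\in\cN$, and
\begin{equation}\label{Q}
\P\big\{\|F'-F(\theta)\|^2>rs_*^2\log^2n\big\}\le1/\log n .
\end{equation}
Among the randomized maps from $\cN$ to $r$-tuples of net points, take one that minimizes $\sup_{\cQ}\E\cL$. Apply it to $\widehat F$.

\medskip
Step 1 is a version of the least squares criterion of \citet{han2024} that uses all lags. Step 2 protects against every error of the size that Step 1 can make, which is why the noise covariance need not be known. The maps in Step 2 form a compact polytope, so a minimizer exists.

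\section{Theoretical Properties}\label{sec:theory}

Fix $K\ge2$ and a constant $\kappa\ge1$.

\begin{assumption}\label{a:noise}
Given the dynamics and the loadings, the vectors ${\rm vec}(\cE_t)$ are i.i.d.\ $N(0,\Sigma_e)$ and independent of the factors. The matrix $\Sigma_e\preceq\sigma^2I$ is unknown, and may be any measurable function of the dynamics and the loadings.
\end{assumption}

\begin{assumption}\label{a:factor}
The $\gamma_i$ are i.i.d.\ from $\mu$. Given the dynamics and the loadings, the factors are independent centered stationary Gaussian processes with autocovariances $\gamma_i$ and spectral densities bounded by $\kappa$.
\end{assumption}

\begin{assumption}\label{a:load}
The $a_{ik}$ are independent, uniform on their spheres, and independent of the $\gamma_i$. Moreover,
\[
\max_kd_k\le\kappa n,\qquad d\log^2n\le r\le nr_*,\qquad 2\le T\le n^\kappa,\qquad \frac{rw^2}{d\sigma^2}\le\kappa .
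\]
\end{assumption}

\begin{assumption}\label{a:ent}
The partition of Section~\ref{sec:est} has at most $\exp(n)$ cells.
\end{assumption}

Assumption~\ref{a:noise} follows the noise model of \citet{han2024}. The last ratio in Assumption~\ref{a:load} is their signal-to-noise ratio, so both their strong-factor scaling and weaker signals are covered. The upper limit $nr_*$ is of order $d^2$. Assumption~\ref{a:ent} holds for compact smooth parametric families and for some nonparametric ones. We do not assume that the profiles are separated or well conditioned.

The risk of an estimator is $\cR=\sup\E\cL$. The expectation includes the dynamics and the loadings, and the supremum is over the noise covariances in Assumption~\ref{a:noise}. The estimator is \emph{consistent} if $\cR\to0$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:noise}--\ref{a:ent} hold. If
\[
u\big((1+\epsilon)\beta,\;n^{\epsilon}s_*\big)\to0
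\]
for some fixed $\epsilon>0$, then the estimator of Section~\ref{sec:est} is consistent.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{a:noise}--\ref{a:load} hold. If
\[
\limsup_{n\to\infty}u\big(\beta,\;n^{-\epsilon}s_*\big)>0
\]
for some fixed $\epsilon>0$, then no estimator is consistent, even if it is given $\gamma_1,\ldots,\gamma_r$.
\end{theorem}

Theorem~\ref{thm:lower} covers every function of the data. It does not follow from counting bits. With polynomial $T$, the data can carry order $\log n$ bits per parameter, which would be ample for a vanishing error. The proof shows that, above the threshold, the surplus bits only refine directions that are already resolved.

\begin{rmk}[\textbf{Comparison with general tensor CP decomposition}]
The Kruskal condition in \citet[Remark~2]{han2024} requires $r\le p$. Its robust form \citep{bhaskara2014} has a range of the same order. For a single noiseless tensor, generic uniqueness holds up to $(1-o(1))r_*$ by \citet[Theorem~4.8]{blomenhofer2023}. For noiseless symmetric tensors of order three and four with random sign components, \citet{jha2026} give subexponential algorithms that come within logarithmic factors of the parameter count. These results do not address the trade-off between rank and sample size that ill-conditioned dynamics create. The geometric idea behind Theorem~\ref{thm:upper} is classical: two decompositions of a generic tensor have the same tangent space, and one checks that this space is tangent at no further point \citep{chiantini2012}. Proposition~\ref{prop:couple} and Lemma~\ref{lem:tangent} are quantitative counterparts of these two steps.
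\end{rmk}

\section{Applications}\label{sec:app}

Throughout this section, Assumptions~\ref{a:noise}--\ref{a:load} hold and $T_*\ge n^{\delta}$ for a fixed $\delta>0$. Assumption~\ref{a:ent} is verified in the proofs.

\begin{corollary}\label{cor:ma}
Let $\mu$ be fixed. Suppose that $(\gamma(h))_{h\ge1}$ is almost surely a nonzero element of a fixed finite-dimensional subspace of $\ell^2$. Let $\Delta=\inf_L\dim L/\mu(L)$, where $L$ ranges over its subspaces of positive probability. A consistent estimator exists if $\limsup r/r_*<\Delta$. None exists if $\liminf r/r_*>\Delta$.
\end{corollary}

If all factors share one autocorrelation function, then $\Delta=1$, in agreement with the parameter count for one tensor. For MA($q$) factors whose first $q$ autocovariances have a density, $\Delta=q$.

The simulations of \citet{han2024} use AR(1) factors with different coefficients. Any finite set of such autocovariance sequences is linearly independent, so parameter counting gives no limit. The limit comes from potential theory in the unit disc; see \citet{saff1997} for background.

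\begin{corollary}\label{cor:ar}
Let $\gamma_i(h)=\phi_i^{|h|}$. Suppose that the law $\nu$ of $\phi_i$ is fixed, has a bounded density, and has compact support in $(-1,1)$. Put
\[
U(\phi)=\int\log\Big|\frac{1-\phi\phi'}{\phi-\phi'}\Big|\,d\nu(\phi'),\qquad U_*=\max_{\phi\in{\rm supp}\,\nu}U(\phi),\qquad r_{\max}=\frac{r_*\log T_*}{2U_*}.
\]
A consistent estimator exists if $\limsup r/r_{\max}<1$. None exists if $\liminf r/r_{\max}>1$.
\end{corollary}

Thus, to first order in the exponent, each additional $r_*$ factors multiply the required effective sample size by $\exp(2U_*)$.

\begin{corollary}\label{cor:poly}
Let $\gamma_i(0)=1$ and $\gamma_i(h)=\pm a_0h^{-\alpha}$ for $h\ge1$, with independent fair signs. Here $\alpha>1$ and $0<2a_0\sum_hh^{-\alpha}<1$. Suppose that $T_*=n^{b+o(1)}$ with $0<b<2\alpha-1$, and that $r/r_*=n^{b'+o(1)}$. A consistent estimator exists if $b'<b/(2\alpha-1)$. None exists if $b'>b/(2\alpha-1)$.
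\end{corollary}

In particular, for every $\delta'>0$ there are dynamics under which $d^{2-\delta'}$ factors can be estimated from $d$ series of polynomial length.

\section{Discussion}\label{sec:disc}

For random loadings and under the assumptions of Section~\ref{sec:theory}, the number of estimable factors is a geometric quantity $r_*$ multiplied by a measure of the diversity of the dynamics at resolution $s_*$. We have not obtained a rate of convergence, and the loss permits a vanishing fraction of the factors to be missed. The estimator requires the law $\mu$ and is not computationally feasible. The low-degree bounds of \citet{wein2023} for random tensor decomposition suggest that polynomial-time methods stop far below these thresholds. It would be useful to know how the computational threshold depends on the dynamics, and whether the estimator can adapt to $\mu$.

\appendix
\section{Proofs}

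Put $\tau=1/\log n$, and write $A\prec B$ if $|A|\le B(\log n)^C$. The assumptions give $s_*\ge n^{-C}$, $N\ge c_0n^4$, $r_*\ge c_0n^3$ and $\|c\|\le C$. Mutual information is denoted by $\cI$, and $\mmse(F\mid Y)=\E\|F-\E[F\mid Y]\|^2$.

Let $V$ be the tensor product of the spaces of traceless symmetric $d_k\times d_k$ matrices. It has dimension $N$ and is absolutely irreducible under $\prod_kO(d_k)$. For $x=(x^{(1)},\ldots,x^{(K)})\in\Sp$, put
\[
\Phi(x)=\bigotimes_{k=1}^K\frac{x^{(k)}x^{(k)\top}-I/d_k}{(1-1/d_k)^{1/2}}\in V .
\]
With $x_i=(a_{i1},\ldots,a_{iK})$, the projection of $a_ia_i^\top$ on $V$ is $\prod_k(1-1/d_k)^{1/2}\Phi(x_i)$. For $y\perp x^{(k)}$, let $\chi_k(x,y)$ be $\Phi(x)$ with its $k$th factor replaced by $(x^{(k)}y^\top+yx^{(k)\top})/\sqrt2$. The maps $y\mapsto\chi_k(x,y)$ are isometries with orthogonal ranges. These ranges span the tangent space $\cT_x$ of $\Phi(\Sp)$, of dimension $p$. Let $P_x$ be the projection on $\cT_x$. By Schur's lemma, $\E P_x=I/r_*$ for uniform $x$. Finally, put
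\[
\omega(x,x')=\prod_k|x^{(k)\top}x'^{(k)}| .
\]

We call a matrix $D$ and vectors $v_1,\ldots,v_r\in\R^{T-1}$ a \emph{balanced system} if
\[
D\succeq\tau I,\qquad e_i:=1-\|v_i\|^2\ge\tau,\qquad \Big\|D+r_*^{-1}\sum_iv_iv_i^\top-I\Big\|_{\rm S}\le n^{-1/2}.
\]
Given such a system and points $x_i\in\Sp$, let $U_i:\R^p\to\cT_{x_i}$ be isometries. Put $J_i=v_i\otimes U_i$, $J=(J_1,\ldots,J_r)$, $E=\diag(e_iI_p)$, and
\begin{equation}\label{R}
R=(D\otimes I+JE^{-1}J^\top)^{-1},\qquad \widetilde R=\{E+J^\top(D^{-1}\otimes I)J\}^{-1}.
\end{equation}

We use the following standard results.
\begin{enumerate}
\item[(T1)] If $A_i$ are independent $m\times m$ matrices with $0\preceq A_i\preceq I$ and $\|\sum_i\E A_i\|_{\rm S}\le L$, then $\|\sum_i(A_i-\E A_i)\|_{\rm S}\le C(\sqrt{Lz}+z)$ with probability at least $1-2m\exp(-z)$ \citep{tropp2012}.
\item[(T2)] A polynomial $f$ of bounded degree on $\Sp$ has $\|f\|_{L^q}\le(Cq)^C\|f\|_{L^1}$ for $q\ge2$ \citep{mueller1982}. If $A\subset\Sp^r$ has probability at least $1/2$ and $L\ge1$, then the Euclidean distance to $A$ exceeds $L$ with probability at most $2\exp(-c_0nL^2)$ \citep{ledoux2001}.
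\item[(T3)] Let $f$ map $\{\pm1\}^r$ to a normed space. For independent uniform sign vectors $\varepsilon$ and $\varepsilon'$,
\[
\E\|f-\E f\|\le C\log(2r)\,\E\Big\|\sum_i\varepsilon'_i\{f(\varepsilon)-f(\varepsilon^{i})\}\Big\|,
\]
where $\varepsilon^i$ is $\varepsilon$ with its $i$th sign reversed \citep{pisier1986}.
\item[(T4)] If $Y_s=F+sp^{-1/2}Z$ with $Z$ independent and standard Gaussian, then
\[
\cI(F;Y_s)=\int_s^\infty p\,\mmse(F\mid Y_t)\,t^{-3}dt\le\tfrac12\log\det\{I+ps^{-2}\Cov(F)\}.
\]
The identity is due to \citet{guo2005}. It implies $\mmse(F\mid Y_s)\le2s^2\cI(F;Y_s)/p$.
\end{enumerate}
Lemmas~\ref{lem:iso}--\ref{lem:bezout} are stated and proved in Appendix~\ref{sec:lemmas}.

\subsection{Proofs of main theorems}

\begin{proof}[\bf Proof of Proposition~\ref{prop:fp}]
The right side of the first equation in \eqref{fp} is nondecreasing in $W$, $\beta$ and $s$, and is bounded as a function of $W$. Iterating it from $s^2I$ gives a solution that is nondecreasing in $\beta$ and $s$. By the Cauchy--Binet formula, for independent copies $c_j$ of $c$,
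\begin{equation}\label{fred}
\det\big(I+\beta s^{-2}\E[e\,cc^\top]\big)=\sum_{m\ge0}\frac{(\beta s^{-2})^m}{m!}\,\E\Big[\det(c_i^\top c_j)_{i,j\le m}\prod_{j\le m}e(c_j)\Big].
\end{equation}
By H\"older's inequality, the functional defining $\Psi$ is therefore jointly convex in $(\log e,\log s^{-2})$. It is strictly convex in $\log e$, and \eqref{fp} is its stationarity condition. This proves uniqueness and minimality. At the solution, its derivative in $\log s^{-2}$ is
\begin{equation}\label{trace}
\beta^{-1}\tr(I-s^2W^{-1})=\E[e\,c^\top W^{-1}c]=1-u .
\end{equation}
Joint convexity now gives \eqref{tangent}.
\end{proof}

The main step toward Theorem~\ref{thm:upper} is the following statement.

\begin{proposition}\label{prop:couple}
Under the conditions of Theorem~\ref{thm:upper}, let $\theta$ and $\theta'$ each follow the prior. Let their joint law be arbitrary, subject to $\|F(\theta)-F(\theta')\|^2\le4rs_*^2\log^2n$. Then the expected loss between their loadings tends to zero, uniformly over such joint laws.
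\end{proposition}

\begin{proof}
\underline{\bf Step 1: rescaling.} Let $W$ solve \eqref{fp} at $((1+\epsilon)\beta,n^\epsilon s_*)$. Put
\[
b_i=W^{-1/2}\bar c_i,\qquad \lambda_i=(1+\|b_i\|^2)^{1/2}\le n^C,\qquad v_i=\sqrt{1-\tau}\,b_i/\lambda_i,\qquad S=\sum_ib_i\otimes\Phi(x_i).
\]
Primes denote the same objects for $\theta'$. Let $\rho=n^{-\epsilon/4}$. Since $W\succeq n^{2\epsilon}s_*^2I$, we have $\|S-S'\|^2\le\rho^4r$ for large $n$.

Also $\|W^{-1/2}(c_i-\bar c_i)\|\le n^{-\epsilon}$, so $\lambda_i^{-2}=(1+O(n^{-\epsilon}))e(c_i)$. Jensen's inequality within the cells and \eqref{fp} give
\begin{equation}\label{slack}
\beta\,\E v_iv_i^\top\preceq\frac{1+o(1)}{1+\epsilon}I,\qquad \eta:=\E(1-\|v_i\|^2)\to0 .
\end{equation}
By (T1), $D=I-r_*^{-1}\sum_iv_iv_i^\top\succeq c_0I$ with probability $1-o(1)$. On this event the system is balanced, and $\|R\|_{\rm S}\le C$ in \eqref{R}. Off this event we set $R=0$.

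Let $J$ be built from any points that are independent and uniform given the profiles. Let $m_0$ be the number of eigenvalues of the $M\times M$ matrix $J^\top J$ below $t=\sqrt\eta$. Intersect their eigenspace with the coordinates on which $e_i\le t$. The quadratic form of $E+J^\top J$ is at most $2t$ there, so
\[
m_0\le t^{-1}\tr E+2t\tr(E+J^\top J)^{-1}.
\]
When $D\succeq c_0I$, the last trace is at most $C\tr\widetilde R$. Hence Lemma~\ref{lem:iso}(ii) gives $\E m_0=o(M)$. Let $P$ be the projection on the range of $J$. Since $J^\top RJ\preceq E$,
\begin{equation}\label{PR}
\E\tr(PR)\le t^{-1}\E\tr E+C\,\E m_0=o(M).
\end{equation}

\underline{\bf Step 2: information bounds.} For $s\in\{\rho,\rho^2\}$, let $Y_s=S+sp^{-1/2}Z_s$. Let $\tilde\theta$ consist of the $\bar c_i$ and the vectors $a_{ik}+\rho\lambda_i^{-1}d_k^{-1/2}g_{ik}$, and define $\tilde\theta'$ in the same way. All the added Gaussian vectors are standard and independent. Abbreviate $\cI((\theta,\theta');\,\cdot\,)$ to $\cI(\cdot)$, and put $A_s=M\,\E\log(\lambda_1/s)$. The Gaussian channel bound and Assumption~\ref{a:ent} give
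\begin{equation}\label{up}
\cI(\tilde\theta)=\cI(\tilde\theta')\le A_\rho+CM .
\end{equation}
We claim that
\begin{equation}\label{low}
\cI(Y_s)\ge A_s-o(M\log n).
\end{equation}
We may assume $\cI(Y_s)\le CM\log n$, so that the last term of Lemma~\ref{lem:bezout} is $O(M\log\log n)$ by (T4). Apply that lemma given the profiles, without side information. With $\Lambda=\diag(\lambda_iI_p)$, the log-determinant in it is at least
\begin{align*}
\log\det(I+c_0s^{-2}\Lambda J^\top J\Lambda)
&=\log\det(c_0s^{-2}\Lambda^2)+\log\det(c_0^{-1}s^2\Lambda^{-2}+J^\top J)\\
&\ge2p\sum_i\log(\lambda_i/s)-CM-Cm_0\log n-M\log(1/t).
\end{align*}
As $t\ge\sqrt\tau$, this proves \eqref{low}.

Let $\tilde x_i\in\Sp$ be obtained by normalizing the perturbed loadings. Given the profiles, these points are independent and uniform. From now on, $J$, $R$ and $P$ are built from the $\tilde x_i$. Put $\Pi=I-P$ and $\tilde S=\sum_ib_i\otimes\Phi(\tilde x_i)$. Taylor's formula gives
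\[
\|\Phi(x_i)-\Phi(\tilde x_i)\|\le C\|x_i-\tilde x_i\|,\qquad \|(I-P_{\tilde x_i})\{\Phi(x_i)-\Phi(\tilde x_i)\}\|\le C\|x_i-\tilde x_i\|^2 .
\]
Given the profiles, both vectors are independent over $i$. They have mean zero, because $V$ has no invariant vector. Since $\E[\|x_i-\tilde x_i\|^4\mid\bar c_i]\le C(\rho/\lambda_i)^4$,
\begin{equation}\label{taylor}
\E\|S-\tilde S\|^2\le C\rho^2r,\qquad \E\|\Pi(S-\tilde S)\|^2\le C\rho^4r .
\end{equation}
The same bounds hold with $(\tilde S',\Pi')$ in place of $(\tilde S,\Pi)$, because $\|S-S'\|^2\le\rho^4r$.

By \eqref{up}, \eqref{taylor} and (T4), both $\cI(\tilde\theta,Y_\rho)$ and $\cI(\tilde\theta',Y_\rho)$ are at most $A_\rho+CM$. The observations are conditionally independent given $(\theta,\theta')$, so information is submodular:
\[
\cI(\tilde\theta,\tilde\theta',Y_\rho)+\cI(Y_\rho)\le\cI(\tilde\theta,Y_\rho)+\cI(\tilde\theta',Y_\rho).
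\]
With \eqref{low} at $s=\rho$, this gives $\cI(\tilde\theta,\tilde\theta')\le A_\rho+o(M\log n)$. With \eqref{low} at $s=\rho^2$, we then get
\begin{equation}\label{gain}
\cI(Y_{\rho^2}\mid\tilde\theta,\tilde\theta')\ge M\log(1/\rho)-o(M\log n).
\end{equation}

\underline{\bf Step 3: the tangent spaces nearly agree.} Let $Q$ be the projection on the eigenvectors of $P\Pi'P$, within the range of $P$, whose eigenvalues are at most $\rho$. Let $m$ be its rank, and put $z=S-\E[S\mid\tilde\theta,\tilde\theta']$. We have
\[
\rho\|(P-Q)z\|^2\le\|\Pi'Pz\|^2\le2\|\Pi'z\|^2+2\|\Pi z\|^2 .
\]
By \eqref{taylor}, the mean squares of $Qz$, $(P-Q)z$ and $\Pi z$ are at most $C\rho^2r$, $C\rho^3r$ and $C\rho^4r$.

Apply (T4) conditionally, and bound the determinant by the product of the determinants of these three diagonal blocks. In the blocks use $\log(1+y)\le\log A+y/A$, with $A=\rho^{-2}$, $\rho^{-1}$ and $1$ respectively. Since $P$ has rank at most $M$,
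\[
\cI(Y_{\rho^2}\mid\tilde\theta,\tilde\theta')\le\E\Big\{m+\frac{M-m}2\Big\}\log(1/\rho)+CM .
\]
Comparison with \eqref{gain} gives $\E(M-m)=o(M)$. As $\tr(PP')\ge(1-\rho)m$ and $\tr P'\le M$, it follows that $\E\tr(P'\Pi)=o(M)$.

\underline{\bf Step 4: the loadings nearly agree.} From $R\preceq2PRP+2\Pi R\Pi$, \eqref{PR} and Step 3, we get $\E\tr(P'R)=o(M)$. Let $H'=\sum_jv_j'v_j'^\top\otimes P_{\tilde x_j'}$. Its terms are independent, and its mean is $\beta\E v_1v_1^\top\otimes I$. By \eqref{slack}, $\E\|H'\|_{\rm F}^2\le M+N\beta=2M$. Since $H'=P'H'P'$,
\[
\E\tr(RH')\le\{C\,\E\tr(P'R)\}^{1/2}(2M)^{1/2}=o(M).
\]
Apply Lemma~\ref{lem:tangent} given the profiles of $\theta$, with $\cV$ the set of possible values of $v_1$. Together with $\eta\to0$, it shows that
\[
\E\,\frac1r\sum_j\Big\{1-\max_i\omega(\tilde x_j',\tilde x_i)\Big\}\to0 .
\]
With probability $1-o(1)$, all perturbations have size at most $C\rho$, so the tildes can be removed. With probability $1-o(1)$, the $a_j'$ are also pairwise nearly orthogonal. Then each $i$ has $\omega(x_j',x_i)>0.9$ for at most one $j$. Matching each such $j$ with its best $i$ is therefore injective, and we extend the matching to a permutation. A matched pair contributes at most $2(1-\omega)$ to the sum in $\cL$, and the expected number of unmatched indices is $o(r)$.
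\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
We first show that the law of $(\theta,\widehat F)$ lies in $\cQ$. By (T1), $\|\sum_ia_ia_i^\top\|_{\rm S}\le2r/d$ outside an event of probability $O(1/n)$. Condition on dynamics and loadings for which this holds. The stacked data vector $X\in\R^{dT}$ is then Gaussian with covariance at most $C\sigma^2I$. Rounding the loadings gives $F_0\in\cN$ with $\|F_0-F(\theta)\|\le Cs_*$.

Let $B$ be the difference of two elements of $\cN$. Then $\langle F^{\rm raw},B\rangle=X^\top AX$, where $A$ is symmetric and block Toeplitz, with zero diagonal blocks and lag-$h$ blocks $B_h/(2w^2T\sqrt{1-h/T})$. Thus $\|A\|_{\rm F}^2=\|B\|^2/(2w^4T)$. Cell means of autocovariances again have spectral densities bounded by $\kappa$. Hence
\[
\|A\|_{\rm S}\le\frac{Cr}{dw^2T}\le\frac{C\sigma^2}{w^4T}.
\]
The standard tail bound for Gaussian quadratic forms gives, with probability at least $1-2\exp(-z)$,
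\[
|\langle F^{\rm raw}-F,B\rangle|\le C\sigma^2(\|A\|_{\rm F}\sqrt z+\|A\|_{\rm S}z)\le C\big(s_*\|B\|\sqrt{z/p}+s_*^2z/p\big).
\]
As $\log|\cN|\le CM\log n$, we can take $z=CM\log n$ and a union bound over $B$. The least squares inequality
\[
\|\widehat F-F\|^2\le\|F_0-F\|^2+2\langle F^{\rm raw}-F,\widehat F-F_0\rangle
\]
then yields $\|\widehat F-F(\theta)\|^2\le C\|F-F(\theta)\|^2+Crs_*^2\log n$. Unconditionally, $F-F(\theta)$ is a sum of independent centered terms, so its mean square is at most $rs_*^2$. Markov's inequality gives \eqref{Q} for large $n$.

Now take any law in $\cQ$, and draw $\theta'$ from the conditional law of $\theta$ given $F'$. The pair $(\theta,\theta')$ is exchangeable. The condition of Proposition~\ref{prop:couple} fails on a symmetric event of probability at most $2/\log n$. Replacing $\theta'$ by $\theta$ on that event preserves its law. By the proposition, the loadings of the original $\theta'$, rounded to the net, have expected loss $o(1)$, uniformly over $\cQ$.

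The set $\cQ$ is convex, the decoders form a compact polytope, and the expected loss is bilinear. By the minimax theorem, one decoder has expected loss $o(1)$ over all of $\cQ$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Pass to a subsequence on which $u(\beta,n^{-\epsilon}s_*)\ge u_0>0$. All information quantities and mean square errors below are conditional on $(\gamma_i)$ and averaged over it. Write $a_{ik}=G_{ik}/\|G_{ik}\|$, where $G$ is standard Gaussian of dimension $M+Kr$. Let $Y_s=F+sp^{-1/2}Z$. For a constant $\rho\in(0,1)$, let $\widetilde G=G+\rho G'$, where $G'$ is an independent copy of $G$. The constants below do not depend on $\rho$.

\underline{\bf Step 1: an upper bound.} We show that, for $s\ge n^{-C}$,
\begin{equation}\label{Iup}
\cI(G;Y_s)\le\tfrac12M\Psi(s)+CM\le CM\log n .
\end{equation}
The second inequality follows by taking $e\equiv\min(1,s^2)$ in the definition of $\Psi$. For the first, let $e(\cdot)$ solve \eqref{fp} at $(\beta,s)$, and put $A=\beta s^{-2}\E[e\,cc^\top]$. Reveal $\widehat G_{ik}=G_{ik}+e(c_i)^{1/2}G''_{ik}$, with a further independent copy $G''$. This costs $\cI(G;\widehat G)\le\frac12M\,\E\log(1/e)+CM$.

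Given $\widehat G$, the terms of $F$ are independent. The tensor product of the spaces of symmetric matrices splits into $2^K$ inequivalent irreducible subspaces, according to which modes are multiples of the identity. Fix $c_i$, and average the conditional covariance of $a_ia_i^\top$ over $\widehat G$. By Schur's lemma, the result is block diagonal, and scalar on each subspace.

A subspace with $j$ identity modes has dimension of order $Nn^{-2j}$, and the trace on it is at most $Ce(c_i)n^{-j}$. By (T4) and the concavity of $\log\det$,
\[
2\,\cI(G;Y_s\mid\widehat G)\le N\log\det(I+CA)+C\sum_{j=1}^KNn^{-2j}\log\det(I+Cn^jA).
\]
By \eqref{trace}, $\tr\{A(I+A)^{-1}\}\le\beta$. Hence the first term is at most $N\log\det(I+A)+CM$. The sum is at most $Cn^{-1}N\log\det(I+A)\le Cn^{-1}M\Psi(s)=o(M)$. This proves \eqref{Iup}.

\underline{\bf Step 2: the information at resolution $\rho$.} By \eqref{Iup} at $n^{-\epsilon}s_*$ and the identity in (T4), there is $s\in[n^{-\epsilon}s_*,s_*]$ with
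\begin{equation}\label{goods}
\mmse(F\mid Y_s)\le Crs^2 .
\end{equation}
For this $s$, Lemmas~\ref{lem:bezout} and~\ref{lem:det} give $\cI(G;Y_s\mid\widetilde G)\ge\frac12M\Psi(Cs/\rho)-CM$. Also $u(\beta,s)\ge u_0$. By \eqref{Iup} and \eqref{tangent},
\begin{equation}\label{coarse}
\cI(\widetilde G;Y_s)=\cI(G;Y_s)-\cI(G;Y_s\mid\widetilde G)\le(1-u_0)M\log(1/\rho)+CM .
\end{equation}

\underline{\bf Step 3: from $Y_s$ to the data.} Take
\[
\Sigma_e=\tfrac12\sigma^2I-w^2\sum_i\gamma_i(0)(a_ia_i^\top-I/d)
\]
when this matrix lies between $\sigma^2I/4$ and $\sigma^2I$, and take $\Sigma_e=\sigma^2I$ otherwise. By (T1) and Assumption~\ref{a:load}, the first case has probability $1-o(1)$. In that case the lag-zero covariance does not depend on the loadings. The covariance of the stacked data $X$ is then an affine function $\Sigma(F)$, with $\|\Sigma(F)-\Sigma(F')\|_{\rm F}^2=2w^4T\|F-F'\|^2$.

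We may therefore assume that $X$ always has the covariance obtained from $\Sigma(F)$ by raising all eigenvalues to at least $\sigma^2/4$. This changes any expected loss by $o(1)$, and the operation is a contraction in the Frobenius norm. The Kullback--Leibler divergence between the laws of $X$ at $F$ and at $F'$ is now at most $Cp\|F-F'\|^2/s_*^2$. Taking $F'=\E[F\mid Y_s]$ and using \eqref{goods}, we get $\cI(G;X\mid Y_s)\le CM$. So \eqref{coarse} also holds for $\cI(\widetilde G;X)$.

\underline{\bf Step 4: conclusion.} Suppose an estimator has $\E\cL\le\rho^2$. The best permutation and signs have entropy at most $r\log r+Kr=o(M)$. Given them, the vectors $\sqrt{d_k}\,\widehat a_{ik}$ estimate $\widetilde G$ with mean square error at most $C\rho^2M$, for large $n$. Gaussian laws maximize entropy at a given mean square, so $\cI(\widetilde G;X)\ge M\log(1/\rho)-CM$. Hence $u_0\log(1/\rho)\le C$, which is false for a small enough constant $\rho$.
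\end{proof}

In the corollaries, $T\ge c_0nT_*$. In the first two, polynomially many cells suffice for Assumption~\ref{a:ent}. We always choose $\epsilon$ small compared with $\delta$ and with the margin in the stated threshold.

\begin{proof}[\bf Proof of Corollary~\ref{cor:ma}]
Let $1_L$ indicate that $(\gamma(h))_{h\ge1}\in L$. The matrix $\beta\E[e\,cc^\top1_L]$ is at most $W$ and has rank at most $\dim L$. Taking its trace against $W^{-1}$ gives $\beta\E[(1-e)1_L]\le\dim L$. So $u\ge\mu(L)-\dim L/\beta$, and Theorem~\ref{thm:lower} gives the second claim.

For the first claim, by monotonicity, it suffices to show that $u(\beta,s)\to0$ for fixed $\beta<\Delta$ as $s\to0$ and $T\to\infty$. Use orthonormal coordinates on the span of the profiles, chosen so that each profile converges to the coordinates of $(\gamma(h))_{h\ge1}$. On this span, $\Gamma=s^2W^{-1}$ satisfies
\[
I-\Gamma=\beta\,\E\frac{\Gamma cc^\top}{s^2+c^\top\Gamma c}.
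\]
Suppose a subsequence of $\Gamma$ converges to a matrix with kernel $L\ne\{0\}$. Take the trace against the spectral projection for the $\dim L$ smallest eigenvalues of $\Gamma$. The left side tends to $\dim L$. On the right, the integrand lies in $[0,1]$ and tends to zero off $L$. Thus $\dim L\le\beta\mu(L)$, which contradicts $\beta<\Delta$. So $\Gamma\succeq c_0I$, and $e(c)\to0$ almost surely.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:ar}]
Write $s=\exp(-\ell)$, with $\ell$ of order $\log n$. By monotonicity, it suffices to take $\beta=q\ell/U_*$ for a constant $q$, and to show that $u\to0$ if $q<1$ and $\liminf u>0$ if $q>1$. Put
\[
g(\phi,\phi')=\log\Big|\frac{1-\phi\phi'}{\phi-\phi'}\Big|,\qquad \cG(\nu')=\iint g\,d\nu'\,d\nu' .
\]
For the infinite profiles $(\phi^h)_{h\ge1}$, Cauchy's determinant formula gives
\begin{equation}\label{cauchy}
\det\Big(\frac{\phi_i\phi_j}{1-\phi_i\phi_j}\Big)_{i,j\le m}=\prod_j\frac{\phi_j^2}{1-\phi_j^2}\;\exp\Big\{-\sum_{i\ne j}g(\phi_i,\phi_j)\Big\}.
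\end{equation}
The Gram kernel of the actual profiles is at most that of the infinite profiles. It is at least half of it, up to a kernel of trace $O(\exp(-c_0T))$. By \eqref{tangent}, passing to the infinite profiles thus changes $\Psi$ by $O(1)$. We use them in the next two bounds.

\emph{Lower bound.} Let $\nu/2\le\nu'\le\nu$ have mass $|\nu'|$. In \eqref{fred}, keep only the term $m=\lfloor\beta|\nu'|\rfloor$, and replace $\nu$ by $\nu'$. Apply Jensen's inequality under $\nu'/|\nu'|$, using \eqref{cauchy} and $\beta^m\ge m!$. For $e\le1$, this gives
\[
\beta^{-1}\log\det\big(I+\beta s^{-2}\E[e\,cc^\top]\big)\ge2\ell|\nu'|+\int\log e\,d\nu'-\beta\cG(\nu')-C .
\]
The minimizer has $e\le1$, and $\nu'\le\nu$. Hence
\begin{equation}\label{arlow}
\Psi(s)\ge2\ell|\nu'|-\beta\cG(\nu')-C .
\end{equation}

\emph{Upper bound.} Put $\ell_0=\beta U_*=q\ell$ and $s_0=\exp(-\ell_0)$. Take $e=s_0^2\exp(2\beta U)\le1$. Then $\E[e-\log e]\le1+2\ell_0-2\beta\cG(\nu)$. The $m$th term of \eqref{fred} at $s_0$ is at most
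\[
\frac{(C\beta)^m}{m!}\exp(\sup\Xi),\qquad \Xi=2\beta\sum_jU(\phi_j)-\sum_{i\ne j}g(\phi_i,\phi_j).
\]
Since $g\ge c_0$ on the support, $\Xi\le0$ for $m>C\beta$. For smaller $m$, put $t={\rm artanh}\,\phi$ and expand
\[
g=\log\coth|t-t'|=2\sum_{j\ \rm odd}j^{-1}\exp(-2j|t-t'|).
\]
Every term is positive and is a positive definite kernel. Let $g_0$ be the sum over $j\le\beta$, and let $U_0$ be its potential under $\nu$. Then $g_0\le C\log\beta$, and $0\le U-U_0\le C/\beta$ because the density is bounded. The latter bound also shows that $U$ is continuous. Positive definiteness, applied to $\sum_j\delta_{\phi_j}-\beta\nu$, gives
\[
2\beta\sum_jU_0(\phi_j)-\sum_{i,j}g_0(\phi_i,\phi_j)\le\beta^2\cG(\nu).
\]
So $\Xi\le\beta^2\cG(\nu)+C\beta\log\beta$, and
\begin{equation}\label{arup}
\Psi(s_0)\le2\ell_0-\beta\cG(\nu)+C\log\beta .
\end{equation}

If $q<1$, combine \eqref{tangent} at $s'=s_0$ with \eqref{arup} and with \eqref{arlow} at $\nu'=\nu$. This gives $2u(\ell-\ell_0)\le C\log\beta$, so $u\to0$.

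If $q>1$, there is a fixed set $A$ with $\nu(A)>0$ on which $\beta U\ge(1+q)\ell/2$. Take $\nu'=\nu-t\nu|_A$ for a small constant $t>0$. Compared with $\nu'=\nu$, the right side of \eqref{arlow} increases by
\[
2t\int_A(\beta U-\ell)\,d\nu-t^2\beta\cG(\nu|_A)\ge c_0\ell .
\]
Now \eqref{tangent} and \eqref{arup} give $2u(\ell_0-\ell)\ge c_0\ell-C\log\beta$, so $\liminf u>0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:poly}]
The first $CT_*^{1/(2\alpha-1)}=o(n)$ signs determine the profile to within $s_*$, so Assumption~\ref{a:ent} holds. The squares $c(h)^2=(1-h/T)a_0^2h^{-2\alpha}$ are not random. By symmetry and uniqueness, $W$ is diagonal and $e\equiv u$. Equation \eqref{trace} becomes
\[
\beta(1-u)=m(\beta u/s^2),\qquad m(y)=\sum_{1\le h<T}\frac{y\,c(h)^2}{1+y\,c(h)^2}.
\]
Here $c_0\min(y,y^{1/(2\alpha)},T)\le m(y)\le Cy^{1/(2\alpha)}$. If $\beta^{2\alpha-1}s^2\to\infty$, the upper bound gives $u\to1$. Suppose instead that $\beta^{2\alpha-1}s^2\to0$, $s\to0$ and $\beta=o(T)$. The lower bound then gives $m(\beta u_0/s^2)/\beta\to\infty$ for every fixed $u_0>0$, so $u\to0$. Apply the two theorems.
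\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

In Lemmas~\ref{lem:iso} and~\ref{lem:tangent}, the balanced system is deterministic, and the $x_i$ are independent and uniform. Let $\cV$ be a set of at most $\exp(n)$ vectors in the unit ball of $\R^{T-1}$ that contains all the $v_i$. For $z\in\R^{T-1}\otimes V$, put
\[
\|z\|_*=\sup\big\{|\langle z,v\otimes y_1\otimes\cdots\otimes y_{2K}\rangle|:\ v\in\cV,\ \|y_j\|=1\big\}.
\]
All bounds are uniform over the system and over $\cV$.

\begin{lemma}\label{lem:iso}
The matrices in \eqref{R} have the following properties.
\begin{enumerate}
\item[(i)] $\E R=\Gamma\otimes I$, with $\|\Gamma-I\|_{\rm S}\prec n^{-1/2}$.
\item[(ii)] $\E\tr\widetilde R\le2M$ for large $n$.
\item[(iii)] $\E\|(R-I)z\|_*\prec n^{-1/2}$ for each fixed unit vector $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_i$ be $R$ with the $i$th term omitted, and put $L_i=J_i^\top R_iJ_i$. Both $R$ and $R_i$ have norm at most $1/\tau$. The resolvent and Schur complement identities give
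\begin{equation}\label{ident}
R_i-R=e_i^{-1}RJ_iJ_i^\top R_i,\qquad J_i^\top R=e_i(e_i+L_i)^{-1}J_i^\top R_i,\qquad \widetilde R_{ii}=(e_i+L_i)^{-1}.
\end{equation}
By Schur's lemma, $\E R=\Gamma\otimes I$ and $\E R_i=\Gamma_i\otimes I$. Since $R_i-R\succeq0$ has rank at most $p$, we have $\|\Gamma_i-\Gamma\|_{\rm S}\le\tr(\Gamma_i-\Gamma)\prec p/N$.

Suppose $z_i$ is independent of $x_i$ and $\|z_i\|\le1/\tau$. Given $z_i$, the quantity $\|J_i^\top z_i\|^2$ is a polynomial of bounded degree in $x_i$, with mean at most $p/(\tau^2N)$. By (T2) with $q=\log n$,
\begin{equation}\label{max}
\E\max_i\|J_i^\top z_i\|^2\prec p/N .
\end{equation}
For a unit vector $y$, we have $\sum_ie_i^{-1}\|J_i^\top Ry\|^2\le y^\top Ry\le1/\tau$. For unit vectors $y$ and $z$, the Efron--Stein inequality, \eqref{ident} and \eqref{max} therefore give
\[
{\rm Var}(y^\top Rz)\le\sum_i\E\{y^\top(R_i-R)z\}^2\prec p/N .
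\]
The same bound holds for $R_i$. Applying it to the entries of $L_i$, given $x_i$, yields
\begin{equation}\label{Li}
\E\|L_i-(v_i^\top\Gamma v_i)I\|_{\rm F}^2\prec p^3/N\le Cp/n^2 .
\end{equation}

By \eqref{ident}, $I=(D\otimes I)R+\sum_iJ_i(e_i+L_i)^{-1}J_i^\top R_i$. Let $y$ be a unit eigenvector of $\Gamma$, with eigenvalue $\lambda$. Multiply by $N^{-1}yy^\top\otimes I$, and take the expected trace. Replace $L_i$ by $(v_i^\top\Gamma v_i)I$, and then $\Gamma_i$ by $\Gamma$. By \eqref{Li}, the total error is
\[
\prec\frac1{nr_*}\sum_i|y^\top v_i|\le\frac{\sqrt{2\beta}}n\le Cn^{-1/2}.
\]
Hence
\[
\lambda\,y^\top Dy+\frac1{r_*}\sum_i(y^\top v_i)^2\frac{\lambda}{e_i+v_i^\top\Gamma v_i}-1\prec n^{-1/2}.
\]
Recall that $e_i+\|v_i\|^2=1$. If $\lambda\ge1$ is the largest eigenvalue, every fraction $\lambda/(e_i+v_i^\top\Gamma v_i)$ is at least one. If $\lambda\le1$ is the smallest, every such fraction is at most one. In both cases, balance gives $|\lambda-1|\,y^\top Dy\prec n^{-1/2}$. This proves (i). Part (ii) follows from (i), \eqref{Li} and the last identity in \eqref{ident}.

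For (iii), let $(x_i')$ be an independent copy of $(x_i)$, with matrices $J_i'$. Let $R^{(i)}$ be $R$ with $x_i$ replaced by $x_i'$. Apply (T3) to the choice between the two copies in each coordinate. Opposite choices give independent copies of $R$, so
\[
\E\|(R-\E R)z\|_*\prec\E\Big\|\sum_i\varepsilon_i'(R-R^{(i)})z\Big\|_* .
\]
By a net argument, $\|\cdot\|_*$ is at most twice a maximum of $\exp(Cn)$ linear forms of norm at most one. The right side is thus at most
\[
C\sqrt n\,\E\sup_{\|y\|\le1}\Big[\sum_i\{y^\top(R-R^{(i)})z\}^2\Big]^{1/2}.
\]
Now $R-R^{(i)}=e_i^{-1}R(J_i'J_i'^\top-J_iJ_i^\top)R^{(i)}$. Also $\|J_i'^\top R^{(i)}z\|\le\|J_i'^\top R_iz\|$ by \eqref{ident}. So the supremum is at most
\[
\tau^{-2}\Big(\|J\|_{\rm S}\max_i\|J_i^\top R^{(i)}z\|+\|J'\|_{\rm S}\max_i\|J_i'^\top R_iz\|\Big).
\]
Both maxima are covered by \eqref{max}, and $\E\|J\|_{\rm S}^2\prec1$ by (T1). Hence $\E\|(R-\E R)z\|_*\prec\sqrt{np/N}\le C/n$. Combine this with (i).
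\end{proof}

\begin{lemma}\label{lem:tangent}
Fix $\zeta>0$. With probability $1-o(1)$, simultaneously for all $x\in\Sp$ and $v\in\cV$,
\[
p^{-1}\tr\{R(vv^\top\otimes P_x)\}\ge\|v\|^2\Big\{1-\max_i\omega(x,x_i)\Big\}-3\zeta .
\]
\end{lemma}

\begin{proof}
\underline{\bf Step 1: geometry.} For $x,x'\in\Sp$, put $t_k=x^{(k)\top}x'^{(k)}$ and $t=\max_k|t_k|$. The inner product of $\chi_k(x,y)$ and $\chi_l(x',y')$ is a product over the modes:
\begin{itemize}
\item a mode $j\notin\{k,l\}$ contributes $(d_jt_j^2-1)/(d_j-1)$;
\item if $k=l$, that mode contributes $t_ky^\top y'+(y^\top x'^{(k)})(y'^\top x^{(k)})$;
\item if $k\ne l$, mode $k$ contributes $\{2/(1-1/d_k)\}^{1/2}t_k\,y^\top x'^{(k)}$, and similarly for mode $l$.
\end{itemize}
Since $K\ge2$, each product has a factor of the first type, or the factor $t_kt_l$. Let $y$ be a unit vector, let $\xi\in\cT_{x'}$, and let $O=(O_k)$ be rotations with $\|O_k-I\|_{\rm S}\le\delta$. It follows that
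\begin{gather}
\|P_{x'}\chi_k(x,y)\|\le\omega(x,x')+C|y^\top x'^{(k)}|+C/n,\label{g1}\\
\|P_xP_{x'}\|_{\rm S}\le C(t+1/n),\qquad \|P_x(O\xi-\xi)\|\le C\delta(t+\delta+1/n)\|\xi\|.\label{g2}
\end{gather}

With probability $1-o(1)$, we have $|a_{ik}^\top a_{jk}|\le n^{-1/2}\log n$ for all $i\ne j$ and all $k$. On this event, Gershgorin's theorem and the Cauchy--Schwarz inequality in the first two modes give
\begin{equation}\label{bessel}
\sum_{i\in B}\omega(x,x_i)\le1+o(1)\qquad\text{for all $x$ and all $B$ with }|B|\le n^{1/3}.
\end{equation}

\underline{\bf Step 2: a nearby typical configuration.} Let $m=1+\lceil(\tau\zeta)^{-2}\rceil$. Consider all vectors
\[
z=\sum_{j\le m}v^j\otimes\xi^j,\qquad v^j\in\cV,\quad x^j\in\Sp,\quad \xi^j\in\cT_{x^j},\quad \|\xi^j\|\le1/\tau .
\]
Their parameters have a $1/n$-net whose log-cardinality is $\prec n$. Call a configuration $(x_i^\circ)\in\Sp^r$ \emph{good for $z$} if its matrix $R^\circ$ satisfies $\|(R^\circ-I)z\|_*\prec n^{-1/2}$, and all inner products between the $x_i^\circ$ and the $x^j$, in every mode, are $\prec n^{-1/2}$.

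With suitable logarithmic powers, the good set has probability at least $1/2$ for each $z$, by Lemma~\ref{lem:iso}(iii). Apply (T2) and a union bound over the net. With probability $1-o(1)$, every such $z$ then has a good configuration for which the distances $\delta_i=\|x_i-x_i^\circ\|$ satisfy $\sum_i\delta_i^2\prec1$. We work on this event and on that of Step 1.

\underline{\bf Step 3: comparison.} Fix $x$ and $v$. For each $k$, choose an orthonormal basis of the complement of $x^{(k)}$ whose vectors $y$ satisfy $\max_i|y^\top a_{ik}|\le n^{-1/2}\log n$. A random basis has this property with positive probability. The corresponding vectors $\chi=\chi_k(x,y)$ form an orthonormal basis of $\cT_x$. It suffices to bound, for each of them,
\[
(v\otimes\chi)^\top R(v\otimes\chi)=\min_{\xi_i\in\cT_{x_i}}\Big\{\Big\|(D^{-1/2}\otimes I)\Big(v\otimes\chi-\sum_iv_i\otimes\xi_i\Big)\Big\|^2+\sum_ie_i\|\xi_i\|^2\Big\}.
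\]
The minimum is at most $1/\tau$, so the minimizer has $\sum_i\|\xi_i\|^2\le\tau^{-2}$. Put
\[
A=\{i:\|\xi_i\|>\zeta\},\qquad z=v\otimes\chi-\sum_{i\in A}v_i\otimes\xi_i .
\]
This $z$ has the form in Step 2. Take its good configuration, and put $q=R^\circ z$. Let $\xi_i^\circ\in\cT_{x_i^\circ}$ be the image of $\xi_i$ under the planar rotations that carry $x_i$ to $x_i^\circ$.

The first square in the minimum is at least $2\langle q,z-\sum_{i\notin A}v_i\otimes\xi_i\rangle-q^\top(D\otimes I)q$. Also $e_i\|\xi_i^\circ\|^2-2\langle q,v_i\otimes\xi_i^\circ\rangle\ge-e_i^{-1}\|J_i^{\circ\top}q\|^2$. Adding these bounds gives
\begin{equation}\label{compare}
(v\otimes\chi)^\top R(v\otimes\chi)\ge z^\top R^\circ z-2\sum_{i\notin A}\big|\langle q,v_i\otimes(\xi_i-\xi_i^\circ)\rangle\big| .
\end{equation}
Write $q=(q-z)+z$, and split the last sum into three parts.
\begin{itemize}
\item Each $\xi_i-\xi_i^\circ$ is the projection on $V$ of a sum of boundedly many rank-one tensors, each of norm at most $C\delta_i\|\xi_i\|$. So $q-z$ contributes at most $C\|q-z\|_*\sum_i\delta_i\|\xi_i\|\prec n^{-1/2}$.
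\item For $z$ and the indices with $\delta_i\le n^{-1/8}$, the second bound in \eqref{g2} gives a contribution $\prec n^{-1/8}\sum_i\delta_i\|\xi_i\|\prec n^{-1/8}$.
\item The remaining indices form a set $B$, disjoint from $A$, with $|B|\prec n^{1/4}$. By the first bound in \eqref{g2}, the terms that involve $\xi_i^\circ$, or a $\xi_j$ with $j\in A$, contribute $\prec n^{-1/4}$. What is left is at most $\zeta\sum_{i\in B}\|P_{x_i}\chi\|\le\zeta+o(1)$, by \eqref{g1} and \eqref{bessel}.
\end{itemize}

Finally, $z^\top R^\circ z=\|z\|^2+o(1)$ because the configuration is good. Contracting $z$ with $v/\|v\|$ shows that $\|z\|$ is at least $\|v\|$ times the distance from $\chi$ to $\sum_{i\in A}\cT_{x_i}$. These spaces are nearly orthogonal by \eqref{g2}, and $|A|\prec1$. By \eqref{g1} and \eqref{bessel}, the squared distance is therefore at least
\[
1-\sum_{i\in A}\omega(x,x_i)^2-o(1)\ge1-\max_i\omega(x,x_i)-o(1).
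\]
Substitution in \eqref{compare} completes the proof.
\end{proof}

\begin{lemma}\label{lem:det}
Under Assumptions~\ref{a:factor} and~\ref{a:load}, for $s\ge n^{-C}$,
\[
\E\log\det\Big(I+s^{-2}\sum_ic_ic_i^\top\otimes P_{x_i}\Big)\ge M\Psi(s)-CM .
\]
\end{lemma}

\begin{proof}
Let $(W,e)$ solve \eqref{fp}. Put $D=s^2W^{-1}$, $e_i=e(c_i)$ and $v_i=e_i^{1/2}W^{-1/2}c_i$. Then $e_i+\|v_i\|^2=1$ and $D+\beta\E v_iv_i^\top=I$. Moreover, $D\succeq n^{-C}I$, $e_i\ge n^{-C}$ and $\tr(I-D)\le\beta$. With $J$ and $E$ formed from these quantities, let $B_*=\diag(D\otimes I,E)$ and
\[
B_t=B_*+t(I-B_*)+\sqrt{1-t}\begin{pmatrix}0&J\\-J^\top&0\end{pmatrix},\qquad0\le t\le1 .
\]
A Schur complement gives
\[
\det B_0=(\det D)^N\prod_ie_i^p\,\det\Big(I+s^{-2}\sum_ic_ic_i^\top\otimes P_{x_i}\Big).
\]
So it suffices to prove $\E\log\det B_0\ge-CM$. The same formula shows that such a determinant increases with the coefficient of the off-diagonal blocks, and that $\log\det B_0\ge-n^C$.

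By (T1), $\|D+r_*^{-1}\sum_iv_iv_i^\top-I\|_{\rm S}\le n^{-1/2}$ outside an event of probability $\exp(-n)$, which is negligible. Condition on profiles for which this bound holds. For $t\ge\tau$, the matrix $D+t(I-D)$ and the vectors $\sqrt{1-t}\,v_i$ form a balanced system. Its matrices $R$ and $\widetilde R$ are the diagonal blocks of $B_t^{-1}$. By Lemma~\ref{lem:iso},
\begin{equation}\label{deriv}
\E\frac{d}{dt}\log\det B_t\le\E\tr\{(I-B_*)B_t^{-1}\}\le2N\beta+2M=4M .
\end{equation}
As $B_1=I$, we get $\E\log\det B_\tau\ge-4M$.

It remains to remove the regularization. Put $Q=\tau(I-B_*)$ and $Z=Q^{1/2}B_\tau^{-1}Q^{1/2}$. Then
\[
\det B_0\ge\det(B_\tau-Q)=\det B_\tau\,\det(I-Z).
\]
The symmetric part of $B_\tau$ dominates $Q$, so $Z+Z^\top\succeq2Z^\top Z$. Therefore $I-(I-Z)^\top(I-Z)$ is positive semidefinite, with trace at most $2\tr Z$. Its eigenvalues are at most $1-n^{-C}$, because
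\[
(I-Z)^{-1}=I+Q^{1/2}(B_\tau-Q)^{-1}Q^{1/2}
\]
has norm at most $n^C$. On $[0,1-n^{-C}]$ we have $\log(1-y)\ge-Cy\log n$. Hence $\log\det(I-Z)\ge-C\log n\,\tr Z$. By \eqref{deriv}, $\E\tr Z\le4\tau M$, and $\tau=1/\log n$.
\end{proof}

\begin{lemma}\label{lem:bezout}
Write $a_{ik}=G_{ik}/\|G_{ik}\|$ with $G$ standard Gaussian. Let $b_i$ be fixed vectors with $\|b_i\|\le n^C$. Let $F$ be either $\sum_ib_i\otimes a_ia_i^\top$ or $\sum_ib_i\otimes\Phi(x_i)$, and let $Y=F+sp^{-1/2}Z$ with $s\ge n^{-C}$. Let $\widetilde G=G+\rho G'$, with $G'$ an independent copy of $G$, and put $q^2=\rho^2/(1+\rho^2)$. Then
\[
\cI(G;Y\mid\widetilde G)\ge\frac12\E\log\det\Big(I+\frac{c_0q^2}{s^2}\sum_ib_ib_i^\top\otimes P_{x_i}\Big)-CM-CM\log\Big(1+\frac{\mmse(F\mid Y)}{rs^2}\Big).
\]
The same bound holds for $\cI(G;Y)$, with $q=1$.
\end{lemma}

\begin{proof}
Let $m=M+Kr$. Given $\widetilde G$, the vector $G$ is Gaussian in $\R^m$ with covariance $q^2I$. Put $F^+=(\sqrt p\,F/s,\;G/q)$. Let $\Omega$ be an independent matrix with $m$ rows and i.i.d.\ $N(0,1/m)$ entries. The Jacobian $\partial F^+$ has full column rank. So the Jacobian of $G\mapsto\Omega F^+$ is almost surely nonsingular.

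Introduce the $Kr$ additional unknowns $\|G_{ik}\|^{-2}$. The equation $\Omega F^+=y$ then becomes a system of $m+Kr$ polynomial equations of bounded degree in as many unknowns. By B\'ezout's theorem, it has at most $C^m$ nonsingular solutions. The change of variables formula for differential entropy gives, for fixed $\Omega$,
\[
h(\Omega F^+\mid\widetilde G)\ge h(G\mid\widetilde G)+\E\log|\det(\Omega\,\partial F^+)|-Cm .
\]
For a fixed matrix $B$ with $m$ independent columns, rotation invariance gives
\[
\E_\Omega\log|\det\Omega B|=\tfrac12\log\det B^\top B+\tfrac12\sum_{j\le m}\E\log(\chi_j^2/m)\ge\tfrac12\log\det B^\top B-Cm ,
\]
where $\chi_j^2$ is a chi-square variable with $j$ degrees of freedom. Hence the average over $\Omega$ of $h(\Omega F^+\mid\widetilde G)$ is at least
\[
\tfrac12\E\log\det(I+pq^2s^{-2}\,\partial F\,\partial F^\top)-Cm .
\]
On the other hand, $\E_\Omega\|\Omega z\|^2=\|z\|^2$. By the Gaussian maximum entropy bound and Jensen's inequality, the average of $h(\Omega F^+\mid Y,\widetilde G)$ is at most
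\[
\frac m2\log\Big\{1+\frac{p\,\mmse(F\mid Y)}{s^2m}\Big\}+Cm .
\]
The difference of the two entropies is at most $\cI(G;Y\mid\widetilde G)$.

Finally, consider the event that $\|G_{ik}\|^2\le2d_k$ for all $i$ and $k$. It is independent of the loadings and has probability at least $1-\exp(-c_0n)$. On it, the compression of $\partial F\,\partial F^\top$ to $\R^{T-1}\otimes V$ dominates $(c_0/p)\sum_ib_ib_i^\top\otimes P_{x_i}$. Compression can only lower the log-determinant. The log-determinant in the statement lies between $0$ and $n^C$, so the exceptional event changes its expectation by $o(1)$. The argument without side information is identical.
\end{proof}

\end{document}
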